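# The price of post hoc contrasts in functional analysis of variance models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simultaneous tests of contrasts among $r$ curves observed in Gaussian white noise of known level. The hypotheses state that a contrast equals a given function, the family-wise error rate is controlled, and power is required for each contrast against a relatively compact set of alternatives. For every family of contrasts and every such set, we show that this problem is equivalent, up to a constant factor in the noise level, to testing *one* signal at significance level $\Phi(-w)$. Here $w$ is the Gaussian width of the family, and the constant depends only on the prescribed error probabilities. If one tests only whether contrasts vanish, the equivalence fails for some families. It persists for those of Scheffé, Tukey and Dunnett, and for all contrasts involving at most $k$ groups.

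We deduce nonasymptotic minimax separation rates over univariate Besov balls that are compact in $L^2$ and whose radius is at least $w$ times the noise level. A soft thresholding test attains them. Adaptation to unknown smoothness adds a log-log term to $w^2$.

KEYWORDS: Besov Spaces; Functional Analysis of Variance; Gaussian Width; Multiple Comparisons; Noise Stability; Scheffé's Method; Wavelets.

## 1. INTRODUCTION

Once an analysis of variance has shown that groups differ, one wants to know how they differ. The comparisons of interest are usually suggested by the data, so a whole family of contrasts must be protected at once. For scalar responses this is done by the methods of Scheffé, Tukey and Dunnett (see Hochberg & Tamhane, 1987). We ask what such protection must cost when the responses are curves and the alternatives are nonparametric.

We work in the functional analysis of variance (FANOVA) model of Abramovich, Antoniadis, Sapatinas & Vidakovic (2004),

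$$dY_i(t)=\{m_0+\mu(t)+a_i+\gamma_i(t)\}\,dt+\epsilon\,dW_i(t),\qquad i=1,\dots,r;\quad t\in[0,1].\tag{1}$$

Here $r\ge2$, $\epsilon$ is known, the $W_i$ are independent Wiener processes, $\int\mu=\int\gamma_i=0$, $\sum_i a_i=0$ and $\sum_i\gamma_i\equiv0$. Those authors derived rate-optimal overall tests for fixed $r$. In their neuroimaging example, after rejecting the overall hypothesis, they tested two contrasts between the interactions $\gamma_i$ by applying the same test to each. They did not develop a theory for contrasts. In particular, they did not ask which effects remain detectable when the contrasts may be chosen after seeing the data.

Multiple contrast tests for functional data have since been proposed by Munko *et al.* (2023), and Decker *et al.* (2025) control the family-wise error over a growing number of functional means. These papers analyse particular procedures, under more general noise than (1). Fromont *et al.* (2016) introduced minimax separation rates for multiple testing. For many independent nonparametric channels, optimal rates are known for global detection (Ingster & Lepski, 2003; Kotekal & Gao, 2023) and for selecting the active channels (Ingster & Stepanova, 2014). For scalar responses, the Gaussian width is known to govern simultaneous critical values and selection bias (Bachoc *et al.*, 2018; Biau, 2026). We know of no minimax theory for dependent, possibly infinite, families of functional contrasts.

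Two difficulties arise. Optimal nonparametric statistics are nonlinear, and their dependence across contrasts changes with the alternative. Also, a lower bound must cover procedures that use all the curves to decide on each contrast.

We show that the answer nevertheless has the same form for all relatively compact sets of alternatives. A family of Gaussian width $w$ costs as much as a Bonferroni correction for a number of tests whose logarithm has order $w^2$. Theorem 3.1 proves this for every family when arbitrary null values are tested, as they are by simultaneous confidence sets. Theorem 3.2 proves it for the classical families when only the null value zero is tested. The two lower bounds rest, respectively, on an extension of the noise stability inequality of Neeman (2014) and on the forbidden intersection theorem of Frankl & Wilson (1981). Theorems 3.3 and 3.4 give the resulting rates over Besov balls, uniformly in the number of groups.

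Section 2 sets out the problem. Section 3 states the results, Section 4 gives examples, and Section 5 lists open points. Proofs are in the Appendix.

## 2. FORMULATIONS AND DEFINITIONS

### 2.1 The hypotheses

Let $H$ be the space of functions in $L^2[0,1]$ with zero integral, identified with $\ell^2$ through an orthonormal basis. Let $V=\{c\in\mathbb R^r:\sum_i c_i=0\}$. A *contrast* is a unit vector $c\in V$, and $\gamma_c=\sum_i c_i\gamma_i\in H$. The empirical coefficients of $\sum_i c_iY_i$ are

$$Y_c=\gamma_c+\epsilon\xi_c,\qquad \xi_c=\sum_i c_i\xi_i,$$

where the $\xi_i$ are independent sequences of independent $N(0,1)$ variables. We write $\xi$ for one such sequence.

Fix a nonempty family $\mathcal C$ of contrasts, a nonempty relatively compact set $\mathcal F\subset H$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. For $c\in\mathcal C$ and $g\in H$ we test

$$H_{c,g}:\ \gamma_c=g\qquad\text{versus}\qquad\gamma_c-g\in\mathcal F.$$

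A *procedure* consists of decisions $\phi_{c,g}\in\{0,1\}$, where 1 means rejection. They may use all the data and external randomisation, and are jointly measurable in these and in $g$. A procedure *succeeds* if, for all values of the parameters in (1),

$$P(\text{some true hypothesis is rejected})\le\alpha,\tag{2}$$

$$P(\phi_{c,g}=0)\le\beta\quad\text{for each }(c,g)\text{ with }\gamma_c-g\in\mathcal F.\tag{3}$$

Outer probability is understood in (2). Condition (2) says that the sets $\{g:\phi_{c,g}=0\}$ are simultaneous confidence sets. The *zero-null problem* is the same problem with only the hypotheses $H_{c,0}$, $c\in\mathcal C$.

### 2.2 Basic definitions

Let $\epsilon^*(\mathcal C,\mathcal F)$ be the supremum of the noise levels at which some procedure succeeds, with $\sup\emptyset=0$. Define $\epsilon_0^*(\mathcal C,\mathcal F)$ likewise for the zero-null problem, so that $\epsilon^*\le\epsilon_0^*$. Since noise can be added, success at one noise level implies success at all smaller ones.

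A *single test at noise $\eta$* is a randomised test of $f=0$ based on $Z=f+\eta\xi$. It has *level $a$* if its Type I error is at most $a$. It has *power $b$* if it rejects with probability at least $b$ for every $f\in\mathcal F$. With $\Phi$ the standard normal distribution function, put

$$\epsilon_1(u,\mathcal F)=\sup\{\eta:\text{ some single test at noise }\eta\text{ has level }\Phi(-u)\text{ and power }1/2\}.$$

The *Gaussian width* of the family is

$$w=w(\mathcal C)=\mathbb E\sup_{c\in\mathcal C}|\langle c,\zeta\rangle|,\qquad\zeta\sim N(0,I_r).$$

It is always at least $\sqrt{2/\pi}$. We call the following families *classical*:

- $\mathcal C_k$, $2\le k\le r$, the contrasts with at most $k$ nonzero entries. Thus $\mathcal C_2$ is Tukey's family and $\mathcal C_r$ is Scheffé's.
- Dunnett's family $\mathcal D=\{(e_i-e_r)/\sqrt2:i<r\}$.
- The family $\mathcal M=\{(e_i-\mathbf 1/r)/\sqrt{1-1/r}:i\le r\}$, which tests the individual interactions $\gamma_i$.

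Standard bounds for Gaussian maxima give, with absolute constants,

$$w^2(\mathcal C_k)\asymp k\ln(er/k),\qquad w^2(\mathcal D)\asymp w^2(\mathcal M)\asymp\ln r.\tag{4}$$

### 2.3 Wavelet background

For smoothness classes we use a periodic wavelet basis $\{\psi_{jl}:j\ge0,\ 0\le l<2^j\}$ of $H$. Let $f_j$ be the vector of coefficients of $f$ at level $j$. For $1\le p,q\le\infty$, the Besov ball $B^s_{p,q}(C)$ consists of the $f\in H$ with

$$\big\|\big(2^{j(s+1/2-1/p)}\|f_j\|_p\big)_{j\ge0}\big\|_{\ell^q}\le C.$$

For sufficiently regular wavelets this norm is equivalent to the usual one. Put

$$\bar p=\min(p,2),\qquad s'=s+\tfrac12-\tfrac1{\bar p},\qquad s''=\tfrac12(s+s').$$

We assume throughout that $s'>0$. Members of the ball satisfy

$$\|f_j\|_2\le\|f_j\|_{\bar p}\le C2^{-js'},\tag{5}$$

so $\mathcal F(\rho)=\{f\in B^s_{p,q}(C):\|f\|_2\ge\rho\}$ is relatively compact.

## 3. MAIN RESULTS

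The optimal procedures below have a common form. Given a statistic $T$, let $t_\alpha$ be the smallest $(1-\alpha)$-quantile of $\sup_{c\in\mathcal C}T(\xi_c)$, and set

$$\phi_{c,g}=\mathbf 1\{T((Y_c-g)/\epsilon)>t_\alpha\}.\tag{6}$$

Then (2) holds by construction.

### 3.1 Reduction to a single test

**Theorem 3.1** *There is a constant $K=K(\alpha,\beta)$ such that, for every $r$, every family $\mathcal C$ and every relatively compact $\mathcal F$,*

$$K^{-1}\epsilon_1(w,\mathcal F)\le\epsilon^*(\mathcal C,\mathcal F)\le K\epsilon_1(w,\mathcal F).$$

With $n$ replicates per group, $\epsilon$ is proportional to $n^{-1/2}$. The two problems therefore need the same number of replicates, up to a constant factor.

The theorem follows from two constructions. The first turns any good single test into a procedure, by evaluating its power function at the data. Below, $K_0$ is the absolute constant in Talagrand's comparison theorem, recalled in the Appendix.

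**Proposition 3.1** *Let $u=K_0w+\sqrt{2\ln(1/\alpha)}+\sqrt{2\ln(1/\beta)}+2$. Suppose that a single test $\varphi$ at noise $\sqrt2\epsilon$ depends on finitely many coefficients and has level $\Phi(-u)/2$ and power $3/4$. Then (6) succeeds at noise $\epsilon$ with*

$$T(y)=\Phi^{-1}\big(\mathbb E\,\varphi(\epsilon y+\epsilon\xi)\big).$$

The second extracts from any procedure a single test of very small level, with no change in the noise.

**Proposition 3.2** *Suppose that a procedure succeeds at noise $\epsilon$ for a finite family $\mathcal C$. Let $(G_c)$ be a centred Gaussian vector with $\mathbb EG_cG_{c'}=(1+\langle c,c'\rangle^2)/2$. Then, for each $\delta>0$, there is a single test at noise $\epsilon$ with level $\mathbb E\,\Phi(-\max_cG_c)$ and power $1-\alpha-\beta-3\delta$.*

### 3.2 Testing whether contrasts vanish

The proof of Proposition 3.2 uses nonzero null values, and Example 4.2 shows that this cannot be avoided in general. For the classical families it can.

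**Theorem 3.2** *There is a constant $K=K(\alpha,\beta)$ such that, for every $r$, every classical family $\mathcal C$ and every relatively compact $\mathcal F$,*

$$K^{-1}\epsilon_1(w,\mathcal F)\le\epsilon_0^*(\mathcal C,\mathcal F)\le K\epsilon_1(w,\mathcal F).$$

Here the argument is combinatorial.

**Proposition 3.3** *Let $X$ be a finite set. For $x\in X$, let $c_x\in\mathcal C$ and $v_x\in V$ satisfy $\langle c_x,v_x\rangle=1$ and $\|v_x\|\le A$. Let $\omega$ be the largest value of $|S|/|X|$ over the sets $S\subset X$ such that*

$$\langle c_{x'},v_x\rangle\ne0\quad\text{for all }x,x'\in S.\tag{7}$$

*If a zero-null procedure succeeds at noise $\epsilon$, then there is a single test at noise $\epsilon/A$ with level $\omega$ and power $1-\alpha-\beta$.*

**Remark 3.1** Scheffé's family contains only $r-1$ mutually orthogonal contrasts. These would give $\omega=1/(r-1)$. The Frankl–Wilson theorem makes $\omega$ exponentially small in $r$.

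**Remark 3.2** Sections 3.1 and 3.2 use only the Hilbert structure of $H$. They apply without change to images and to responses on $[0,1]^d$.

### 3.3 Minimax tests over Besov balls

For $u>0$ define

$$\rho(u)=\epsilon u+\big(C\,\epsilon^{4s''}u^{2s'}\big)^{1/(4s''+1)}.\tag{8}$$

Let $N_*=N_*(u)$ solve $C/\epsilon=N_*^{s'}(u\sqrt{N_*})^{1/\bar p}$. Since $s'+1/(2\bar p)=s''+1/4$,

$$\rho(u)=\epsilon u+\epsilon(u\sqrt{N_*})^{1/2}.\tag{9}$$

Let $J(u)$ be the least integer $J\ge0$ with $2^J\ge\max(N_*,u^2)$. Our statistics are norms of soft thresholded coefficients:

$$D_J(y)=\Big\{\sum_{j=0}^{J+J^2}\sum_l(|y_{jl}|-\lambda_j)_+^2\Big\}^{1/2},\qquad\lambda_j=2\sqrt{(j-J)_+\ln2}.$$

Put $b_J=\mathbb ED_J(\xi)$. The shape of the thresholds comes from Spokoiny (1996). Soft thresholding makes $D_J$ convex and 1-Lipschitz.

**Nonadaptive minimax test**

**Theorem 3.3** *Let $s'>0$, and let $r$ and $\mathcal C$ be arbitrary. There are constants $K=K(\alpha,\beta,s,p)$ and $\kappa=\kappa(\alpha,\beta)>0$ with the following properties.*

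*(i) Procedure (6) with $T=D_J-b_J$ and $J=J(w)$ succeeds against $\mathcal F(K\rho(w))$.*

*(ii) If $\epsilon w\le C$, no procedure succeeds against $\mathcal F(\kappa\rho(w))$.*

*(iii) For classical families, (ii) also holds in the zero-null problem, even when all the $\gamma_i$ are known to lie in $B^s_{p,q}(C)$.*

**Adaptive minimax test**

The statistic

$$T(y)=\sup_{J\ge0}\big\{D_J(y)-b_J-2\sqrt{\ln(J+2)}\big\}\tag{10}$$

involves none of $s,p,q,C$. Put $\bar w^2=w^2+\ln\ln(e^e+C/\epsilon)$.

**Theorem 3.4** *(i) For every family and every Besov ball with $s'>0$, procedure (6) with the statistic (10) succeeds against $\mathcal F(K\rho(\bar w))$, where $K=K(\alpha,\beta,s,p)$.*

*(ii) Fix $p,q,C$ and $s_1<s_2$, with $s'>0$ at $s=s_1$. There are $\kappa=\kappa(\alpha,\beta)>0$ and $\bar\epsilon>0$, neither depending on $r$ or $\mathcal C$, with the following property. If $\epsilon\le\bar\epsilon$ and $\epsilon w\le C$, no one procedure succeeds against $\mathcal F(\kappa\rho(\bar w))$ for all $s\in[s_1,s_2]$.*

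Condition (3) concerns one contrast at a time. For classical families the power is also simultaneous.

**Proposition 3.4** *Let $\mathcal C$ be classical. After an increase of $K$, the procedure of Theorem 3.3(i) rejects, with probability at least $1-\beta$, every $H_{c,0}$ with $\gamma_c\in\mathcal F(K\rho(w))$. The same holds for Theorem 3.4(i), with $\bar w$ in place of $w$.*

**Remark 3.3** The costs of multiplicity and adaptation add in $\bar w^2$. For fixed $C$, adaptation is therefore free for Scheffé's family once $r$ exceeds $\ln\ln\epsilon^{-1}$.

**Remark 3.4** For one contrast, (8) gives the known detection rate (Lepski & Spokoiny, 1999). The power of $\ln\ln\epsilon^{-1}$ in Theorem 3.4 is then $s'/(4s''+1)$. For $p<2$ this is smaller than the power $s''/(4s''+1)$ in Abramovich *et al.* (2004). Adaptive detection of one signal is treated by Spokoiny (1996) and Ingster & Suslina (2003, Chapter 7), and we claim no novelty for that case.

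## 4. EXAMPLES

**Example 4.1 (all contrasts)** Take $C=1$ and $\epsilon\sqrt r\le1$. By (4) and Theorem 3.3, the minimax rate for Scheffé's family is

$$\epsilon\sqrt r+\epsilon^{4s''/(4s''+1)}\,r^{s'/(4s''+1)}.$$

The first term is the scalar Scheffé rate. For $s=1$ the second term is $\epsilon^{4/5}r^{1/5}$ when $p\ge2$, and $\epsilon^{3/4}r^{1/8}$ when $p=1$. Spatially inhomogeneous effects are thus harder to detect, but less sensitive to multiplicity.

For every $p$ the two terms cross at $r=\epsilon^{-2/(2s+1)}$, where they equal the estimation rate $\epsilon^{2s/(2s+1)}$. With more groups than this, curves cost no more than scalars, up to constants. For Tukey's and Dunnett's families, replace $r$ by $\ln r$.

**Example 4.2 (an exceptional family)** Let $r\ge3$ and $\mathcal F=\{\pm\psi_{00}\}$. Let $\mathcal C$ be a finite $1/2$-net of the unit sphere of $V$ in which any $r-1$ elements are linearly independent. Then $w\asymp\sqrt r$, so $\epsilon^*\le Kr^{-1/2}$ by Theorem 3.1.

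For the zero-null problem, use only the coefficients of $\psi_{00}$, whose mean vector is some $\theta\in V$. Reject $H_{c,0}$ when two tests both reject: the level-$\alpha$ chi-squared test of $\theta=0$, and the two-sided level-$\alpha/r$ test of $\langle c,\theta\rangle=0$.

If $\theta=0$, the first test gives (2). If $\theta\ne0$, fewer than $r$ hypotheses are true, and the second test gives (2). Both tests have power $1-\beta/2$ when $|\langle c,\theta\rangle|=1$ and $\epsilon^{-2}\ge K\sqrt r$. Hence $\epsilon_0^*\ge\kappa r^{-1/4}$, and Theorem 3.2 does not extend to all families.

## 5. CONCLUDING REMARKS AND POSSIBLE EXTENSIONS

Theorem 3.1 separates the two ingredients of the problem. The family enters only through its scalar Gaussian width, and the alternatives enter only through a one-signal detection problem. Any one-signal result that tracks the significance level therefore yields a result on multiple comparisons.

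Several questions remain. We have not determined sharp constants, or the zero-null rate for an arbitrary family. The lower bound in Theorem 3.1 leaves the interactions unrestricted, and we have not shown that it survives a smoothness constraint on all of them outside the classical families. Unknown or correlated noise is not covered. Finally, our procedures decide on any contrast put to them, but *searching* Scheffé's family for a significant contrast is a nonconcave maximisation whose computational cost we have not studied.

## APPENDIX

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. We use three published results.

- **Gaussian concentration.** If $F$ is 1-Lipschitz, then $P(F(\xi)-\mathbb EF(\xi)\ge x)\le e^{-x^2/2}$ for $x\ge0$, and $\operatorname{Var}F(\xi)\le1$. In particular, the mean and median of $F(\xi)$ differ by at most 1.
- **Talagrand's comparison theorem** (Talagrand, 2014; Vershynin, 2018, Section 8.6). Let $(X_t)$ and $(G_t)$ be centred processes on a finite set, with $G$ Gaussian. Suppose that $P(|X_t-X_{t'}|>x)\le2\exp\{-x^2/(2\mathbb E(G_t-G_{t'})^2)\}$ for all $t,t'$ and $x>0$. Then $\mathbb E\max X_t\le K_0\,\mathbb E\max G_t$ for an absolute constant $K_0$.
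- **Frankl & Wilson (1981).** Let $\ell$ be prime. A family of $(2\ell-1)$-subsets of an $n$-set, no two of which meet in exactly $\ell-1$ points, has at most $\binom n{\ell-1}$ members.

We write $\Pi$ for the projection on the first $N$ coordinates. Relative compactness gives $\sup_{f\in\mathcal F}\|f-\Pi f\|\to0$ as $N\to\infty$. Shifting the mean by $h$ at noise $\eta$ changes any probability by at most $\|h\|/\eta$.

### Three lemmas

The increment argument in the first lemma is due to Schechtman (2006).

**Lemma A.1** *If $F:\mathbb R^N\to\mathbb R$ is 1-Lipschitz and $x\ge0$, then*

$$P\Big(\sup_{c\in\mathcal C}F(\xi_c)>\mathbb EF(\xi)+K_0w+x\Big)\le e^{-x^2/2}.$$

PROOF. For unit vectors $c,c'$, the vectors $a=(c+c')/2$ and $b=(c-c')/2$ are orthogonal. So $\xi_b=\|b\|z$, with $z$ standard normal and independent of $\xi_a$. Given $\xi_a$, the difference

$$F(\xi_c)-F(\xi_{c'})=F(\xi_a+\|b\|z)-F(\xi_a-\|b\|z)$$

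is an odd, $\|c-c'\|$-Lipschitz function of $z$. By concentration, the comparison theorem applies with $G_c=\langle c,\zeta\rangle$. Passing from finite subfamilies to $\mathcal C$ by continuity gives $\mathbb E\sup_cF(\xi_c)\le\mathbb EF(\xi)+K_0w$. The supremum is a 1-Lipschitz function of $(\xi_1,\dots,\xi_r)$, so concentration finishes the proof. ∎

For $\sigma_{ij}=m_{ij}\ge0$, the next lemma is the theorem of Neeman (2014), which generalises that of Borell (1985). We follow his Hessian calculation. The additional point is that the comparison matrix may differ from the true one, as in Slepian's inequality. This accommodates the negative correlations among contrasts.

**Lemma A.2** *Let $X_1,\dots,X_M$ be jointly Gaussian standard vectors in $\mathbb R^N$ with $\mathbb EX_iX_j^\top=m_{ij}I_N$. Let $G$ be a centred Gaussian vector with unit variances and correlations $\sigma_{ij}\ge|m_{ij}|$. If $B_i$ are Borel sets with $P(X_i\in B_i)=\Phi(t_i)$, then*

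$$P(X_i\in B_i\text{ for all }i)\le P(G_i\le t_i\text{ for all }i).$$

PROOF. We may assume that all $t_i$ are finite. We may also assume that $(\sigma_{ij})$ is nonsingular. Indeed, replace each $X_i$ and $G_i$ by $\sqrt{1-\delta}$ times itself plus $\sqrt\delta$ times independent standard noise. This preserves the hypotheses, and both probabilities converge as $\delta\to0$, by strong continuity of the Ornstein–Uhlenbeck semigroup in $L^2$.

Let $\Psi(x)=P(G_i\le x_i\text{ for all }i)$, with subscripts denoting partial derivatives. Then $\Psi_{ij}\ge0$ for $i\ne j$, and

$$\Psi_i(x)=\Phi'(x_i)\,P(G_j-\sigma_{ij}G_i\le x_j-\sigma_{ij}x_i\text{ for all }j\ne i).$$

The last factor is constant in the direction $(\sigma_{ij})_j$. Differentiating in that direction gives

$$x_i\Psi_i+\Psi_{ii}=-\sum_{j\ne i}\sigma_{ij}\Psi_{ij}.\tag{11}$$

Realise $X_i=W^i_1$, where the $W^i$ are $N$-dimensional Brownian motions with cross-variations $m_{ij}I_N\,dt$. For $t<1$, define $x_i(t)$ by letting $\Phi(x_i(t))$ be the conditional probability of $\{X_i\in B_i\}$ given the paths up to time $t$. This probability is a martingale, and it is a smooth $(0,1)$-valued function of $(t,W^i_t)$. By Itô's formula,

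$$dx_i=\langle v_i,dW^i\rangle+\tfrac12x_i\|v_i\|^2dt$$

for continuous adapted vectors $v_i$. By Itô's formula and (11), the drift of $\Psi(x(t))$ is

$$\frac12\sum_{i<j}\Psi_{ij}\big\{2m_{ij}\langle v_i,v_j\rangle-\sigma_{ij}(\|v_i\|^2+\|v_j\|^2)\big\}\le0.$$

So $\Psi(x(t))$ is a bounded nonnegative supermartingale started at $\Psi(t_1,\dots,t_M)$. As $t\uparrow1$ it tends to 1 almost surely on the event that $X_i\in B_i$ for all $i$. Fatou's lemma completes the proof. ∎

**Lemma A.3** *(i) For $\delta\in(0,1)$ and $L\ge1$ there is $n=n(\delta,L)$ with the following property. If a single test at noise $\eta$ has level $a>0$ and power $a+\delta$, then some single test at noise $\eta/\sqrt n$ has level $(a/2)^L$ and power $7/8$.*

*(ii) Put $\Delta=1-\alpha-\beta$. Suppose that at noise $\eta$ one single test has level $\alpha$ and power $1-\beta$, and another has level $K_1e^{-w^2/K_1}$ and power $\Delta/2$. Then $\eta\le K\epsilon_1(w,\mathcal F)$, where $K=K(\alpha,\beta,K_1)$.*

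PROOF. (i) By sufficiency of the mean, one observation at noise $\eta/\sqrt n$ generates $n$ independent observations at noise $\eta$. Apply the test to each, and reject if at least $n(a+\delta/2)$ of them reject. By Hoeffding's inequality both errors are at most $e^{-n\delta^2/2}$. This suffices when $a\ge2^{-4/\delta}$. For smaller $a$, the Type I error is also at most

$$2^na^{n\delta/2}\le a^{n\delta/4}\le(a/2)^{n\delta/8}.$$

(ii) Note that $-\ln\Phi(-u)\asymp u^2$ for $u\ge\sqrt{2/\pi}$. Put $a=K_1e^{-w^2/K_1}$. If $a\le\Delta/4$, then $-\ln a\ge\kappa w^2$, and we apply (i) to the second test with $\delta=\Delta/4$. Otherwise $w$ is bounded in terms of $\Delta$ and $K_1$, and we apply (i) to the first test. In both cases a constant $L$ gives level $\Phi(-w)$. ∎

### Proof of Proposition 3.1

The test $\varphi$ is neither almost everywhere 0 nor almost everywhere 1, so $T$ is finite. The test $\varphi(\epsilon\,\cdot)$ rejects with probability $\Phi(T(y))$ under $N(y,I)$. By the Neyman–Pearson lemma, $\Phi(T(y'))\le\Phi(T(y)+\|y-y'\|)$. Thus $T$ is 1-Lipschitz. This property is known from Bakry & Ledoux (1996), and underlies randomised smoothing (Cohen *et al.*, 2019).

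The rejection probability of $\varphi$ at noise $\sqrt2\epsilon$ and signal $f$ is $\mathbb E\Phi(T(f/\epsilon+\xi))$. If $m$ is a median of $T(f/\epsilon+\xi)$, this probability lies between $\Phi(m)/2$ and $(1+\Phi(m))/2$. Hence $m\le-u$ for $f=0$, and $m\ge0$ for $f\in\mathcal F$. The corresponding means are at most $1-u$ and at least $-1$.

Lemma A.1 now gives

$$t_\alpha\le1-u+K_0w+\sqrt{2\ln(1/\alpha)}=-1-\sqrt{2\ln(1/\beta)}.$$

Concentration gives (3). ∎

### Proof of Proposition 3.2

The vector $G$ exists: take $G_c=(\zeta_0+c^\top Ac)/\sqrt2$, where $\zeta_0$ and the entries of the matrix $A$ are independent standard normal variables.

Choose $N$ with $\|f-\Pi f\|\le\delta\epsilon$ on $\mathcal F$. If $\gamma_c-g=\Pi f$ with $f\in\mathcal F$, then $H_{c,g}$ is rejected with probability at least $1-\beta-\delta$. This follows by comparison with the parameters $\gamma_i+c_i(f-\Pi f)$.

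*Step 1: a diffuse prior.* Set $m_0,\mu,a_i$ to zero. Draw $\Gamma=(\gamma_i)$ from $N(0,\tau^2I)$ on $V\otimes\mathbb R^N$, with all later coefficients zero. The data are equivalent to $O=(y,U)$. Here $y=\Gamma+\epsilon\Xi$ is their component in $V\otimes\mathbb R^N$, and $U$ collects the remaining noise and the randomisation. Thus $U$ is independent of $(\Gamma,\Xi)$.

Let $Q$ be the law under which $y\sim N(0,\tau^2I)$ and $y,U,\Xi$ are independent. The true law of $(O,\Xi)$ is within total variation distance $\epsilon\mathbb E\|\Xi\|/\tau$ of $Q$. Choose $\tau$ so that this is at most $\delta$.

Write $y_c,\Xi_c\in\mathbb R^N$ for the contrasts of $y$ and $\Xi$, and define

$$B_c(O)=\{z\in\mathbb R^N:\phi_{c,\,y_c-\epsilon z}(O)=0\}.$$

Since $y_c-\epsilon\Xi_c=\gamma_c$, conditions (2) and (3) give

$$Q(\Xi_c\in B_c(O)\text{ for all }c)\ge1-\alpha-\delta,\tag{12}$$

$$Q(\Xi_c+\Pi f/\epsilon\notin B_c(O))\ge1-\beta-2\delta\qquad(c\in\mathcal C,\ f\in\mathcal F).\tag{13}$$

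*Step 2: some acceptance set is large.* Let $\Phi(t_c(O))$ be the standard Gaussian measure of $B_c(O)$. Since $(1+m^2)/2\ge|m|$, Lemma A.2 applies conditionally on $O$. With $G$ independent of $O$, (12) gives

$$P(G_c\le t_c(O)\text{ for all }c)\ge1-\alpha-\delta.\tag{14}$$

*Step 3: the test.* Given $Z=f+\epsilon\xi$, simulate $G$, and simulate $O$ from $Q$, independently of each other and of $Z$. Let $\hat c$ maximise $G_c$, with ties broken in a fixed order. Reject if

$$t_{\hat c}(O)\ge G_{\hat c}\qquad\text{and}\qquad\Pi Z/\epsilon\notin B_{\hat c}(O).$$

For $f=0$, the rejection probability given $(O,G)$ is at most $\Phi(-G_{\hat c})$. This gives the level.

For $f\in\mathcal F$, the first condition fails with probability at most $\alpha+\delta$, by (14). The second fails with probability at most $\beta+2\delta$, by (13), because $\hat c$ is independent of $(O,Z)$. ∎

### Proof of Theorem 3.1

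*Left inequality.* Suppose that a single test at noise $\eta$ has level $\Phi(-w)$ and power $1/2$. We have $\Phi(-w)<1/4$, and the number $u$ in Proposition 3.1 is at most $Kw$. Lemma A.3(i) therefore gives a test at noise $\eta/K$ with level $\Phi(-u)/2$ and power $7/8$.

Replace the coefficients beyond the $N$th by simulated noise. The level is unchanged, and for large $N$ the power is at least $3/4$. Now apply Proposition 3.1.

*Right inequality.* Suppose that a procedure succeeds at noise $\epsilon$. Choose a finite subfamily of width at least $w-1/5$, and let $G$ be as in Proposition 3.2 for this subfamily.

Put $m=\langle c,c'\rangle$. The increment $\big||\langle c,\zeta\rangle|-|\langle c',\zeta\rangle|\big|$ is at most the modulus of a centred normal variable with variance

$$2(1-|m|)\le2(1-m^2)=2\,\mathbb E(G_c-G_{c'})^2.$$

Apply the comparison theorem to $|\langle c,\zeta\rangle|-\sqrt{2/\pi}$. Since $1/5+\sqrt{2/\pi}<1$, we get $w-1\le\sqrt2K_0\,\mathbb E\max G_c$.

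Let $\zeta'$ be an independent standard normal variable. Then $\zeta'-\max G_c$ is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, so

$$\mathbb E\Phi(-\max G_c)=P(\zeta'\ge\max G_c)\le\exp\{-(w-1)_+^2/(8K_0^2)\}.$$

Proposition 3.2 with $\delta=\Delta/6$ supplies the second test required in Lemma A.3(ii). For the first, fix $c$, simulate from $Z$ a data set with $\gamma_i=c_if$, and use $\phi_{c,0}$. That lemma completes the proof. ∎

### Proof of Proposition 3.3

Given $Z=f+(\epsilon/A)\xi$, choose $x$ uniformly in $X$. Simulate data from (1) with $\gamma_i=(v_x)_if$ and all other effects zero. This is possible because the contrast along $v_x/\|v_x\|$ can be taken to be $\|v_x\|Z$ plus extra noise, while all orthogonal components are pure noise.

Run the procedure. Let $S$ be the set of $x'\in X$ such that $H_{c_{x'},0}$ is rejected, and no $H_{c_{x''},0}$ with $\langle c_{x''},v_{x'}\rangle=0$ is rejected. By construction $S$ satisfies (7), so $|S|\le\omega|X|$. The single test rejects if $x\in S$.

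If $f=0$, the simulated data are independent of $x$, so the rejection probability is at most $\omega$. If $f\in\mathcal F$, then $\gamma_{c_x}=f$, and every contrast orthogonal to $v_x$ vanishes. By (2) and (3), $x\in S$ with probability at least $1-\alpha-\beta$. ∎

### Proof of Theorem 3.2

The left inequality follows from Theorem 3.1. For the right inequality we use Lemma A.3(ii), with the first test obtained as before. By Proposition 3.3, it suffices to find systems with $A\le\sqrt{10}$ and $\omega\le K_1e^{-w^2/K_1}$ for an absolute constant $K_1$.

For $\mathcal D$ and $\mathcal M$, let $X=\{1,\dots,r-1\}$ and let $c_i$ be the $i$th listed contrast. Take $v_i=\sqrt2(e_i-\mathbf1/r)$ for $\mathcal D$, and $v_i=\sqrt{1-1/r}\,(e_i-e_r)$ for $\mathcal M$. Then $\langle c_j,v_i\rangle=\delta_{ij}$, so $\omega=1/(r-1)$. This suffices by (4). It also covers $\mathcal C_k\supset\mathcal D$ for $k<40$.

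For $k\ge40$, choose a prime $\ell\in(k/40,k/20]$. Put $m=2\ell-1$ and $n=\lfloor r/2\rfloor-1$. The contrasts $d_i=(e_{2i+1}-e_{2i+2})/\sqrt2$, $0\le i\le n$, are orthonormal. For each $m$-subset $x$ of $\{1,\dots,n\}$, set

$$c_x=\frac1{\sqrt2}\Big(d_0+\frac1{\sqrt m}\sum_{i\in x}d_i\Big),\qquad v_x=\frac{\sqrt2}{\ell}\Big(\sqrt m\sum_{i\in x}d_i-(\ell-1)d_0\Big).$$

The contrast $c_x$ involves $4\ell\le k$ groups. Moreover,

$$\|v_x\|^2\le10,\qquad\langle c_{x'},v_x\rangle=\frac{|x\cap x'|-\ell+1}{\ell}.$$

So $\langle c_x,v_x\rangle=1$, and (7) forbids intersections of size $\ell-1$. By the Frankl–Wilson theorem,

$$\omega\le\binom n{\ell-1}\Big/\binom n{2\ell-1}\le\Big(\frac{2\ell-1}{n-2\ell+2}\Big)^\ell\le\Big(\frac k{4r}\Big)^{k/40}.$$

This suffices by (4). ∎

### Proofs of Theorems 3.3(i) and 3.4(i)

Take $u=w$ or $u=\bar w$, respectively, and $J=J(u)$. Put $h(\theta)=\mathbb ED_J(\theta+\xi)-b_J$. We first show that for every $L>0$ there is $K_L=K(L,s,p)$ such that

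$$h(f/\epsilon)\ge Lu\qquad\text{for all }f\in\mathcal F(K_L\rho(u)).\tag{15}$$

Put $x=u2^{J/2}$ and $\theta=f/\epsilon$. From the definition of $J$, together with (5) and (9),

$$u^2\le x\le2^J,\qquad x\le\sqrt2\,\rho(u)^2/\epsilon^2,\qquad\|\theta_j\|_{\bar p}\le x^{1/\bar p}2^{-(j-J)s'}.\tag{16}$$

For a standard normal $z$, let $e_\lambda(t)=\mathbb E(|t+z|-\lambda)_+^2$. Then $e_\lambda(0)\le e^{-\lambda^2/2}$, which gives $b_J^2\le3\cdot2^J$.

The function $e_\lambda$ is even. Its second derivative is $2P(|t+z|>\lambda)$, which is at least 1 for $|t|\ge\lambda$. Therefore

$$e_\lambda(t)-e_\lambda(0)\ge\tfrac12(|t|-\lambda)_+^2\ge\tfrac14t^2-\tfrac12\min(t^2,\lambda^2).$$

For $\lambda>0$ we have $\min(t^2,\lambda^2)\le\lambda^{2-\bar p}|t|^{\bar p}$. Summing over the coefficients gives

$$\mathbb ED_J^2(\theta+\xi)-\mathbb ED_J^2(\xi)\ge\frac14\|\theta\|^2-\frac14\sum_{j>J+J^2}\|\theta_j\|_2^2-\frac12\sum_{j>J}\lambda_j^{2-\bar p}\|\theta_j\|_{\bar p}^{\bar p}.$$

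By (16), the first sum is at most $K4^{J-J^2s'}\le K$, and the second is at most $Kx$. Since $\operatorname{Var}D_J(\theta+\xi)\le1$ and $x\ge2/\pi$,

$$\{\mathbb ED_J(\theta+\xi)\}^2\ge b_J^2+\tfrac14\|\theta\|^2-Kx.$$

On the other hand, $(b_J+Lu)^2\le b_J^2+(2\sqrt3L+L^2)x$. With (16), this proves (15).

For both procedures, Lemma A.1 gives $t_\alpha\le K_0w+\sqrt{2\ln(1/\alpha)}$. For (10) this uses a union bound over the levels and $\sum_{J\ge0}(J+2)^{-2}<1$.

In the adaptive case $u\ge1$ and $N_*\le\max\{1,(C/\epsilon)^4\}$. Hence $2\sqrt{\ln(J+2)}\le Ku$. So there is a constant $K_2$ such that either procedure rejects whenever

$$D_J((Y_c-g)/\epsilon)-b_J>K_2u.\tag{17}$$

Taking $L$ large in (15) and using concentration gives (3). ∎

### Proof of Proposition 3.4

We keep the notation of the preceding proof and work in the finitely many coordinates used by $D_J$. By (4), a classical family lies in a union of $M$ subspaces of $V$, each of dimension at most $k$, with $k+\ln M\le Kw^2$.

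Let $E$ be the image of one of these subspaces under $c\mapsto\gamma_c/\epsilon$. By (15) we may discard the subspaces with $E=\{0\}$. The function $h$ is convex and even, vanishes at 0 and tends to infinity. So $B=\{\theta\in E:h(\theta)\le Lu\}$ is the unit ball of a norm $\|\cdot\|_B$ on $E$. Choose a $1/4$-net $\mathcal N$ of its boundary in this norm, with $|\mathcal N|\le9^k$. The convex hull of $\mathcal N$ contains $\frac34B$.

Put $F_c(\theta)=D_J(\theta+\xi_c)-b_J$. Apply Lemma A.1 to the functions $\pm D_J(z+\cdot)$ and take a union bound. With probability at least $1-\beta$,

$$|F_c(z)-h(z)|\le K_3u$$

for all $c\in\mathcal C$, all $z\in\mathcal N\cup\{0\}$ and all the subspaces. The constant $K_3$ does not depend on $L$. Take $L>6K_3+K_2$. On this event, convexity gives

$$\max_{B/2}F_c\le(2L/3+K_3)u<(L-K_3)u\le\min_{\mathcal N}F_c.$$

Suppose that $\gamma_c\in\mathcal F(2K_L\rho(u))$, and let $\theta\in E$ be the image of $c$. By (15) applied to $\gamma_c/2$, we have $\nu=\|\theta\|_B\ge2$. Choose $z\in\mathcal N$ within $1/4$ of $\theta/\nu$. Then $z=\theta/\nu+(1-1/\nu)z'$ with $z'\in B/2$. Since $F_c(z')<F_c(z)$, convexity forces $F_c(\theta)\ge F_c(z)>K_2u$. By (17), $H_{c,0}$ is rejected. ∎

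### Proofs of Theorems 3.3(ii), 3.3(iii) and 3.4(ii)

We use priors of the type standard in signal detection (Ingster & Suslina, 2003).

**Lemma A.4** *Let $\sqrt{2/\pi}\le u\le C/\epsilon$ and $0<b\le1$. There is a finitely supported prior on*

$$\{f\in B^s_{p,q}(bC):\|f\|_2\ge b\rho(u)/3\}$$

*whose likelihood ratio $\Lambda$ against $f=0$, at any noise $\eta\ge b\epsilon$, satisfies $\mathbb E_0\Lambda^2\le\exp\{(b\epsilon u/\eta)^2\}$. If $N_*>4u^2$, the prior uses only the level $\lfloor\log_2N_*\rfloor$.*

PROOF. If $N_*\le4u^2$, then $\rho(u)\le(1+\sqrt2)\epsilon u$. Take the point mass at $b\epsilon u\psi_{00}$.

Otherwise let $N=2^{\lfloor\log_2N_*\rfloor}$ and $x=u\sqrt N$, so that $1<x<N$. If $p<2$, let $n$ be the power of two in $(x/2,x]$, and put $a=b$. If $p\ge2$, let $n=N$ and $a=b\sqrt{x/N}$.

Divide the $N$ coefficients of the level into $n$ equal blocks. Independently in each block, give one uniformly chosen coefficient the value $\pm\epsilon a$, with a random sign. All other coefficients are zero.

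The Besov norm is at most $b\epsilon N^{s'}x^{1/\bar p}\le bC$. Also $b^2x/2\le na^2\le b^2x$. By (9),

$$\|f\|_2^2\ge\frac{b^2\epsilon^2u\sqrt{N_*}}{2\sqrt2}\ge\frac{b^2\rho(u)^2}{2\sqrt2\,(1+2^{-1/2})^2}\ge\frac{b^2\rho(u)^2}9.$$

Finally, put $z=(\epsilon a/\eta)^2\le1$. Then

$$\mathbb E_0\Lambda^2=\Big\{1+\frac nN(\cosh z-1)\Big\}^n\le e^{n^2z^2/N}\le\exp\{(b\epsilon/\eta)^4u^2\},$$

which implies the stated bound because $b\epsilon\le\eta$. ∎

*Theorem 3.3(ii).* Take $u=w$ and $\eta=\sqrt5\,b\epsilon$, and let $\mathcal F_b$ be the support of the prior. By the Cauchy–Schwarz inequality, a test of level $\Phi(-w)$ has average power at most $\{\Phi(-w)e^{w^2/5}\}^{1/2}$. The expression in braces decreases in $w$ and is less than $0.242$ at $w=\sqrt{2/\pi}$. The average power is therefore below $1/2$, and

$$\epsilon_1(w,\mathcal F_b)\le\sqrt5\,b\epsilon.$$

For small $b=b(\alpha,\beta)$, Theorem 3.1 gives $\epsilon^*(\mathcal C,\mathcal F_b)<\epsilon$. Since $\mathcal F_b\subset\mathcal F(b\rho(w)/3)$, this proves (ii).

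*Theorem 3.3(iii).* Use Theorem 3.2 in place of Theorem 3.1. The proof of its right inequality involves only parameters $\gamma_i=v_if$ with $\|v\|\le\sqrt{10}$ and $f\in\mathcal F_b\cup\{0\}$. These lie in $B^s_{p,q}(C)$ when $b\le1/\sqrt{10}$.

*Theorem 3.4(ii).* Put $u_0^2=\ln\ln(e^e+C/\epsilon)$. By (8), $\rho(\bar w)\le\sqrt2\,\rho(\max(w,u_0))$. If $w\ge u_0$, the claim follows from Theorem 3.3(ii).

If $w<u_0$, apply Lemma A.4 with $u=u_0$, $b=1/2$ and $\eta=\epsilon$. For small $\epsilon$, we have $N_*>4u_0^2$ throughout $[s_1,s_2]$. Moreover, $\lfloor\log_2N_*\rfloor$ takes $M\asymp\ln\epsilon^{-1}$ distinct values on this interval. Choose one prior for each value.

These priors use different levels, so their likelihood ratios are independent under $f=0$. Each has mean 1. Their average therefore has variance at most $e^{u_0^2/4}/M$, which tends to zero with $\epsilon$. For small $\epsilon$, no single test has level $\alpha$ and power $1-\beta$ on all their supports.

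If $\kappa\le1/9$, a procedure succeeding for all $s$ would provide such a test, namely $\phi_{c,0}$ applied to simulated data with $\gamma_i=c_if$. This contradiction completes the proof. ∎
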